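# Justifiable Classifiers: Existence and Characterization from One Splitting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean classifier is called justifiable, or a bi-theory, if each of its answers rests on a conjunctive rule that some training example supports and none contradicts. Boros, Crama, Hammer, Ibaraki, Kogan and Makino proved that such classifiers exist and determined the points on which they all agree. They showed that reasonable decision trees already determine these points. We give a short, self-contained proof of this theorem, in which a single splitting rule yields both existence and the characterization. We also shorten the proofs of the accompanying structural results. Finally, we show that the companion theorem on nearest neighbor rules fails as stated, because of ties, and we prove a corrected version.

## 1 Introduction

A set of labelled examples usually admits many consistent classifiers. Logical Analysis of Data, which originates with Crama, Hammer and Ibaraki [4], favors those built from conjunctive rules observed in the data. Boros et al. [1] impose this requirement on both positive and negative answers, and call the resulting classifiers *bi-theories*.

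We take the main theorem of [1] to be its Theorem 3.15, together with Theorem 3.13 and the existence of bi-theories. It says that the points classified as negative by every bi-theory are exactly those classified as negative by every reasonable decision tree. These are also exactly the points that can be added to the negative examples without changing the available positive rules. The symmetric statement holds for positive points.

Section 2 gives the definitions. Section 3 states the main theorem and the other structural results, and Section 4 mentions two questions. The proofs are in Appendix A. The entire proof of the main theorem is Section A.1, which uses only the definitions.

### 1.1 An example

Take positive examples $1110, 0010$ and negative examples $0111, 1010$. The rule $x_1x_2x_3$ accepts a positive example and no negative one, so it justifies calling $1111$ positive. We want a decision tree that follows this rule and has an example in every leaf.

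Testing all three variables of the rule does not work, since the branch $x_3=0$ receives no example. Instead, let the negative examples choose the tests. The example $0111$ violates the rule at $x_1$, so we test $x_1$. In the branch $x_1=1$, the example $1010$ violates it at $x_2$, so we test $x_2$. In the branch $x_1=0$, a test of $x_4$ separates the two remaining examples.

Every test separates a positive example from a negative one, so no leaf is left without an example. All points accepted by the rule stay together, in the positive leaf $x_1=x_2=1$.

### 1.2 Relation to earlier proofs

The proof in [1] first enlarges a rule to a prime one and builds a path testing all its literals. It uses primality to find an example in each side branch. It then grafts onto these branches trees supplied by a separate existence theorem [1, Theorem A.4 and Lemma A.7]. The link with the closure of the data passes through Theorems 3.1, 3.2, 3.4 and 3.8 of [1]. We know of no simpler published proof.

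Our observation is that the existence argument alone suffices, if each split is chosen as in the example. Prime rules, the path and the grafting disappear, and the one fact needed about the closure follows directly from its definition.

Top-down splitting itself is standard [2, 8], and is the procedure DT-BUILD of [1]. The fact that reasonable trees give bi-theories is attributed in [1] to Ehrenfeucht and Haussler [5]. For the supplementary results of Section 3.2 we use orders introduced by Bshouty [3] and developed by Khardon and Roth [7]; see also [6, Section 2.2].

## 2 Notations and definitions

### 2.1 Partially defined Boolean functions and patterns

We use the notions of [1], identifying a term with its set of true points. Let $\mathbb B=\{0,1\}$. A *subcube* of $\mathbb B^n$ is obtained by fixing the values of some coordinates. The *interval* $[a,x]$ is the smallest subcube containing $a$ and $x$. It fixes the coordinates on which they agree.

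A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$, whose elements are the positive and negative *examples*. We assume $T\cup F\ne\emptyset$. An *extension* is a function $f:\mathbb B^n\to\mathbb B$ equal to $1$ on $T$ and to $0$ on $F$.

A *pattern* is a subcube that meets $T$ and misses $F$. We write $P(T,F)$ for the set of patterns, and use this notation for arbitrary pairs of sets. The *co-patterns* are the members of $P(F,T)$.

An extension $f$ is a *theory* if $f^{-1}(1)$ is a union of patterns. It is a *bi-theory* if, in addition, $f^{-1}(0)$ is a union of co-patterns. The set of bi-theories is denoted by $\mathcal E_B(T,F)$.

### 2.2 Decision trees

We identify each node of a decision tree with the set of points that reach it. The root is $\mathbb B^n$, and *splitting* a node $C$ on coordinate $j$ gives it the children $\{x\in C\mid x_j=0\}$ and $\{x\in C\mid x_j=1\}$. The nonempty leaves are subcubes that partition $\mathbb B^n$. A label $0$ or $1$ on each leaf defines the function computed by the tree.

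Call a node *mixed* if it meets both $T$ and $F$. A tree is *reasonable* if it computes an extension, every leaf contains an example, and every internal node is mixed. The set of functions computed by reasonable trees is denoted by $\mathcal E_D(T,F)$.

## 3 Main results

### 3.1 Decision trees and bi-theories

**Theorem 3.1** (Boros et al. [1]). *Let $(T,F)$ be a pdBf.*

(i) *Among the sets $F'$ with $P(T,F')=P(T,F)$ there is a largest one, $F^+$. It consists of the points that lie in no pattern. Likewise, the points that lie in no co-pattern form the largest set $T^+$ with $P(F,T^+)=P(F,T)$.*

(ii) $\emptyset\ne\mathcal E_D(T,F)\subseteq\mathcal E_B(T,F)$.

(iii) *For every $u\in\mathbb B^n$, the following are equivalent:*

- (a) $u\in F^+$;
- (b) *$f(u)=0$ for all $f\in\mathcal E_D(T,F)$;*
- (c) *$f(u)=0$ for all $f\in\mathcal E_B(T,F)$.*

*The same holds with $T^+$ and $1$ in place of $F^+$ and $0$.*

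This contains Theorems 3.2, 3.13 and 3.15 of [1]; the last is obtained by conjoining the two halves of (iii). Nothing is lost by assuming $T\cup F\neq\emptyset$. Without examples, both families are empty and $F^+=T^+=\mathbb B^n$, so those three theorems hold trivially.

### 3.2 Patterns and closures

The next result combines Theorems 3.1 and 3.4 of [1]. It is not needed for the main theorem.

**Theorem 3.2.** *For every $F'\subseteq\mathbb B^n$, we have $P(T,F')=P(T,F)$ if and only if $F^-\subseteq F'\subseteq F^+$, where*

$$
\begin{aligned}
F^-&=\{b\in F\mid [a,b]\cap F=\{b\}\text{ for some }a\in T\},\\
F^+&=\{x\in\mathbb B^n\mid [a,x]\cap F\ne\emptyset\text{ for all }a\in T\}.
\end{aligned}
$$

*These bounds are unique. Exchanging $T$ and $F$ gives the bounds $T^-$ and $T^+$ for co-patterns.*

In the terminology of [6, 7], $F^-$ is the set of characteristic models of $F$, and $F^+$ is its least upper bound, both with respect to the basis $T$.

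Theorems 3.8, 3.10 and 3.11 of [1] now follow quickly. Say that a set $S$ of coordinates *separates* a pdBf if no positive example agrees with a negative example on all of $S$. A *support set* is an inclusion-minimal separating set.

**Corollary 3.3.**

(i) *Every point lies in a pattern or a co-pattern. Equivalently, $T^+\cap F^+=\emptyset$.*

(ii) *$P(T,F)\subseteq P(T^+,F^+)$, and these two families have the same union. The same holds for co-patterns.*

(iii) *The support sets of $(T^-,F^-)$, of $(T,F)$ and of $(T^+,F^+)$ coincide.*

### 3.3 Nearest neighbor rules and bi-theories

Let $\rho:\mathbb B^n\times\mathbb B^n\to\mathbb R_+$ be symmetric and vanish exactly on the diagonal. It is called *subcube monotone* in [1] if, for all points $a,b,x$,

$$
\rho(a,x)\le\rho(b,x)\ \Longrightarrow\ \rho(a,y)\le\rho(b,y)\quad\text{for all }y\in[a,x]. \tag{1}
$$

Put $\rho(x,X)=\min_{z\in X}\rho(x,z)$, with $\min\emptyset=\infty$. The *nearest neighbor rule* $f_\rho$ takes the value $1$ at $x$ exactly when $\rho(x,T)\le\rho(x,F)$.

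Theorem 3.16 of [1] asserts that (1) makes $f_\rho$ a bi-theory. Its proof treats the two classes alike, but ties favor $T$, and the assertion is false in this generality.

**Example 3.4.** Let $\rho$ be the Hamming distance on $\mathbb B^3$, except that $\rho(101,110)=\rho(110,101)=5/2$. Condition (1) is checked in Section A.3. For $T=\{101\}$ and $F=\{000\}$, we have $f_\rho(110)=0$ and $f_\rho(100)=1$. Any co-pattern containing $110$ also contains $000$, and hence $100$. So $f_\rho$ is not a bi-theory. □

It suffices to require the strict form of (1) as well:

$$
\rho(a,x)<\rho(b,x)\ \Longrightarrow\ \rho(a,y)<\rho(b,y)\quad\text{for all }y\in[a,x]. \tag{2}
$$

This retains the family exhibited in [1], namely the *weighted Hamming distances* $\rho(x,y)=\sum_{j:\,x_j\ne y_j}\omega_j$ with all $\omega_j>0$. These distances also supply a fourth equivalent condition for Theorem 3.1(iii).

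**Theorem 3.5.**

(i) *If $\rho$ satisfies (1), then $f_\rho$ is a theory. If it also satisfies (2), then $f_\rho$ is a bi-theory.*

(ii) *Weighted Hamming distances satisfy (1) and (2).*

(iii) *A point $u$ lies in $F^+$ (respectively, $T^+$) if and only if $f_\rho(u)=0$ (respectively, $1$) for every weighted Hamming distance $\rho$.*

## 4 Future research

The main theorem reduces to one fact: a reasonable tree can be grown without ever cutting a prescribed pattern. This does not address the question, raised in [1], of how hard it is to decide whether $F^+=F$. Example 3.4 suggests a second question. Under (1) alone, can the ties of the nearest neighbor rule always be resolved so that the result is a bi-theory?

## A Proofs of main results

### A.1 Decision trees and bi-theories

**Lemma A.1.** *Every pattern $Q$ is contained in a leaf, labelled $1$, of some reasonable tree.*

*Proof.* Start with the one-node tree, and repeat the following step while some leaf $C$ is mixed.

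> Let $R=Q$ if $Q\subseteq C$, and otherwise let $R=\{a\}$ for some $a\in C\cap T$. Pick $b\in C\cap F$. Since $b\notin R$, the subcube $R$ fixes some coordinate $j$ to a value other than $b_j$. Split $C$ on $j$.

One new leaf contains $R$, which meets $T$, and the other contains $b$. Thus $Q$ always lies in a single leaf, and every leaf always contains an example. In particular, there are never more than $|T\cup F|$ leaves, so the process stops.

At that point every internal node is mixed and no leaf is mixed. Labelling each leaf with the class of its examples gives a reasonable tree. The leaf containing $Q$ meets $T$, so its label is $1$. □

**Proof of Theorem 3.1.** The definitions are symmetric under exchanging $T$ with $F$ and $1$ with $0$, so it suffices to treat $F^+$.

(i) Let $N$ be the set of points in no pattern. If $P(T,F')=P(T,F)$, then every pattern misses $F'$, so $F'\subseteq N$. Moreover, $N$ contains $F$ and misses every pattern. Hence a subcube meeting $T$ misses $N$ if and only if it misses $F$, that is, $P(T,N)=P(T,F)$. So $F^+=N$.

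(ii) In a reasonable tree, the leaves labelled $1$ are patterns and those labelled $0$ are co-patterns. The tree therefore computes a bi-theory. For existence, assume by symmetry that there is some $a\in T$, and apply Lemma A.1 to $Q=\{a\}$.

(iii) A bi-theory takes the value $1$ only at points that lie in a pattern, so (a) implies (c). By (ii), (c) implies (b). If (a) fails, then $u$ lies in a pattern, and Lemma A.1 gives a reasonable tree with value $1$ at $u$. So (b) implies (a). □

### A.2 Patterns and closures

**Proof of Theorem 3.2.** Following [3], write $x\le_a y$ if $x\in[a,y]$. This is a partial order: it compares, by inclusion, the sets of coordinates on which $x$ and $y$ differ from $a$. The up-set generated by a set $X$ is

$$
M_a(X)=\{y\mid [a,y]\cap X\ne\emptyset\}.
$$

The subcubes meeting $T$ are exactly the intervals $[a,y]$ with $a\in T$. Hence $P(T,F')=P(T,F)$ if and only if $M_a(F')=M_a(F)$ for all $a\in T$.

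In a finite partial order, a set generates a given up-set exactly when it lies in that up-set and contains all its minimal elements. The minimal elements of $M_a(F)$ are those of $F$, namely the points $b$ with $[a,b]\cap F=\{b\}$. The condition therefore reads

$$
\bigcup_{a\in T}\{b\mid [a,b]\cap F=\{b\}\}\ \subseteq\ F'\ \subseteq\ \bigcap_{a\in T}M_a(F).
$$

Since $F'=F$ satisfies it, the two bounds are its least and largest solutions, and so are unique. □

**Proof of Corollary 3.3.** (i) The leaves of a reasonable tree are patterns and co-patterns covering $\mathbb B^n$.

(ii) A pattern of $(T,F)$ meets $T\subseteq T^+$ and misses $F^+$. Conversely, a pattern of $(T^+,F^+)$ lies in $\mathbb B^n\setminus F^+$, which is the union of $P(T,F)$. Co-patterns are symmetric.

(iii) The three pairs are nested, so it suffices to show that a set $S$ separating one of them separates the next larger one.

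Suppose $S$ does not separate $(T,F)$. Choose $a\in T$ and $b\in F$ agreeing on $S$, at minimum Hamming distance. A third example in $[a,b]$ would form a closer such pair with $a$ or with $b$. Hence $a\in T^-$ and $b\in F^-$, and $S$ does not separate $(T^-,F^-)$.

Suppose $S$ separates $(T,F)$. The projection of $(T,F)$ onto $S$ is then a pdBf, and a reasonable tree for it is also reasonable for $(T,F)$. Its function depends only on the coordinates in $S$. By Theorem 3.1(iii), it equals $1$ on $T^+$ and $0$ on $F^+$. So $S$ separates $(T^+,F^+)$. □

### A.3 Nearest neighbor rules and bi-theories

**Proof of Theorem 3.5.** (i) This part follows the argument of [1]. Since $\rho$ vanishes exactly on the diagonal, $f_\rho$ is an extension.

If $f_\rho(x)=1$, some $a\in T$ satisfies $\rho(a,x)\le\rho(b,x)$ for all $b\in F$. By (1), $f_\rho=1$ on $[a,x]$, which is therefore a pattern. So $f_\rho$ is a theory.

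If $f_\rho(x)=0$, some $b\in F$ satisfies $\rho(b,x)<\rho(a,x)$ for all $a\in T$. Under (2), $f_\rho=0$ on $[b,x]$, which is therefore a co-pattern.

(ii) We use the standard argument that Voronoi cells are star-shaped. For $y\in[a,x]$,

$$
\rho(a,x)=\rho(a,y)+\rho(y,x)\qquad\text{and}\qquad\rho(b,x)\le\rho(b,y)+\rho(y,x).
$$

Subtracting gives $\rho(b,x)-\rho(a,x)\le\rho(b,y)-\rho(a,y)$, which implies (1) and (2).

(iii) Necessity follows from (i), (ii) and Theorem 3.1. Conversely, if $u\notin F^+$, take a pattern containing $u$. Give weight $n+1$ to the coordinates it fixes and weight $1$ to the others. Then $\rho(u,T)\le n<\rho(u,F)$, so $f_\rho(u)=1$. The inequality is strict, so the same argument applies with $T$ and $F$ exchanged. □

**Verification of Example 3.4.** Let $d=\lfloor\rho\rfloor$ be the Hamming distance. Suppose $\rho(a,x)\le\rho(b,x)$ and $y\in[a,x]$; we may assume $y\ne x$. Then $d(a,x)\le d(b,x)$, so Theorem 3.5(ii) gives

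$$
d(a,y)\le d(b,y)\le\rho(b,y).
$$

This proves (1) unless $\{a,y\}=\{101,110\}$. In that case $d(a,y)=2$, so $y\ne x$ forces $d(a,x)=3$, and hence $d(b,x)=3$. Only one point of $\mathbb B^3$ is at distance $3$ from $x$. Thus $a=b$, and (1) holds trivially. □
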